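# Calibration with Unknown Sensor Delays at the Sharp Sampling Threshold, with Application to Ultrasound Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the calibration of $n$ ultrasound sensors placed near a circle, using pairwise times of flight. Nearby sensors cannot measure each other, every other pair is measured with probability $p$, and the measurements contain noise and unknown delays. Parhizkar, Karbasi, Oh and Vetterli bounded the calibration error when the delay is known, $p$ is constant and the blind zone around each sensor shrinks with $n$. Their bound stays positive without noise. We give a polynomial-time algorithm that recovers the positions together with an unknown transmit delay and an unknown receive delay at every sensor. Its error is proportional to the spectral norm of the noise, with no bias term. The ring may have any width, including zero, and the blind radius may be any fixed fraction below one of its central diameter. The guarantee holds down to an explicit sampling rate of order $\log n/n$. We prove that this rate is sharp including its constant, that the limit on the blind radius is sharp, and that the error under Gaussian noise has the minimax order.

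## I. Introduction

A tomographic image is computed from a model of the scanner, and errors in the model become artifacts in the image. For a ring of ultrasound sensors, the model consists of the sensor positions and the delays introduced by the electronics. These can be estimated by filling the ring with water and recording the time of flight (ToF) between pairs of sensors. The difficulties are that

- nearby sensors lie outside each other's beams, and further measurements are lost at random;
- the remaining measurements are noisy;
- each measurement contains the delays of its transmitter and its receiver.

Parhizkar, Karbasi, Oh and Vetterli [1] applied the matrix completion algorithm OptSpace [2] to the matrix $\bar D$ of squared distances $d_{ij}^2$. They assume a ring of fixed positive width, a constant sampling probability $p$, a blind radius of order $\sqrt{\log n/n}$ and a known delay. Their main theorem states that, with probability at least $1-n^{-3}$,

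$$
\frac1n\|\bar D-\widehat{\bar D}\|_F\le C_1\Big(\frac{\log n}{n}\Big)^{3/2}+C_2\frac{\|\mathcal P_\Omega(Y)\|_2}{pn},\tag{1}
$$

provided the right side is below $\sigma_4(\bar D)/n$. Here $\mathcal P_\Omega$ keeps the observed entries, $Z$ is the noise, and $Y_{ij}=Z_{ij}^2+2Z_{ij}d_{ij}$. For a single unknown delay common to all sensors, they propose a heuristic and leave its analysis open.

We improve this theorem in four ways.

- **Delays.** We recover up to $2n$ unknown delays along with the positions.
- **Error.** The first term of (1) and the smallness condition both disappear. For Gaussian noise of variance $\sigma^2$ the error is $O(\sigma/\sqrt{np})$, which is optimal.
- **Geometry.** The blind radius may be any fixed fraction below one of the central diameter. The constants are uniform in the ring width, whereas (1) is void on a perfect circle, where $\sigma_4(\bar D)=0$.
- **Sampling.** We need only $O(n\log n)$ measurements, and we attain the exact leading constant.

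These guarantees are for a new algorithm, not for OptSpace. Some of its constants come from compactness arguments, and we make no claim about its performance at small $n$.

### A. Related work

Taghizadeh et al. [3] carried the analysis of [1] over to synchronized microphones with missing long distances. Their bound also has a term that persists without noise. For uniformly sampled distances, convex [4] and nonconvex [5], [6] methods have recovery guarantees. Javanmard and Montanari [7] treat the case in which only short distances are observed, and [8], [9] study the optimization landscape of distance fitting. All these results assume that the distances carry no unknown delays.

Calibration of ultrasound scanners has been studied numerically in [10], [11], and localization with unknown time offsets in [12], [13]. Rigidity theory has been extended to clock offsets in [14], [15]. An offset enters a measurement as a difference $\beta_j-\beta_i$ and cancels when the two directions are averaged. The delays considered here do not cancel. Without delays, Lew et al. [16] showed that the sharp threshold for generic rigidity of a random graph is set by its minimum degree. Our threshold has the same origin. We know of no earlier global recovery guarantee for an efficient algorithm that finds positions and individual delays from long distances alone.

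Several of our tools have precedents. The plan of a spectral start followed by gradient descent is that of [2]. Rank constraints on squared, delay-corrected times appear in [1], [12]. Our first stage is a weak regularity argument in the manner of [17], [18]. Its singular value bound uses the local-to-global correlation method of Barak, Raghavendra and Steurer [19]; see also [20]. The main new ingredients are a rigidity lemma for rings with delays, and the analysis of a repair step that keeps gradient descent stable under arbitrary noise at the sampling threshold.

Section II describes the device and states the rigidity lemma. Section III sets up the problem, and Sections IV and V give the algorithm. Section VI states the results and Section VII proves the main theorem. The remaining proofs are in the Appendix.

## II. Circular Time of Flight Tomography

### A. Positions and delays

We convert times to lengths using the known sound speed, and take the central radius as the unit of length. The ring of width $a\in[0,2]$ is

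$$\mathcal R_a=\{x\in\mathbb R^2:1-a/2\le|x|\le1+a/2\}.$$

Let $\mu_a$ be its uniform probability measure, which is normalized arc length when $a=0$. The map $a\mapsto\mu_a$ is weakly continuous. A disc of radius $r\le1$ centered in $\mathcal R_a$ has measure between $cr^2$ and $Cr$, with absolute constants.

The *state* of a sensor is $z=(x,\alpha,\beta)$: its position, transmit delay and receive delay. The noiseless measurement from $z$ to $z'$ is

$$k(z,z')=|x-x'|+\alpha+\beta'.$$

We consider two models, indexed by the number $s$ of delays per sensor. For $s=2$ the state space is $\mathbb V=\mathbb R^4$. For $s=1$ it is the subspace $\mathbb V=\{\alpha=\beta\}$. The common delay $d_0$ of [1] is the case $s=1$ with all delays equal to $d_0/2$.

The measurements are unchanged if all sensors undergo the same *trivial motion*

$$(x,\alpha,\beta)\mapsto(Qx+b,\ \alpha+t,\ \beta-t),$$

where $Q$ is orthogonal, and $t=0$ if $s=1$.

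### B. Long chords determine the device

The next lemma shows that there is no other ambiguity, finite or infinitesimal. It assumes no continuity, and it allows several candidate states for one sensor.

**Lemma 1.** *Let $a\in[0,2]$ and $\gamma\in(0,1]$. Let $\Sigma$ be a bounded set of tuples $(x,f,g,h)\in\mathcal R_a\times\mathbb R^2\times\mathbb R\times\mathbb R$ in which every $x\in\mathcal R_a$ occurs. Suppose that one of the following identities holds for all pairs of tuples with $|x-x'|>2-\gamma$:*

$$
\text{(a)}\ \ |f-f'|+g+h'=|x-x'|,\qquad\quad
\text{(b)}\ \ \frac{\langle x-x',f-f'\rangle}{|x-x'|}+g+h'=0 .
$$

*Then there are $Q,b,t$ with $(f,g,h)=(Qx+b,t,-t)$ throughout $\Sigma$. The matrix $Q$ is orthogonal in case (a) and skew-symmetric in case (b).*

The proof (Appendix A) has to go around the whole ring. Two opposite arcs form a bipartite framework on a conic, which is infinitesimally flexible even without delays [21].

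## III. Problem Setting

The true states are $z_i^*=(x_i^*,\alpha_i^*,\beta_i^*)\in\mathbb V$. The positions are independent with law $\mu_a$, and $d_{ij}=|x_i^*-x_j^*|$. The delays are arbitrary numbers in $[-B,B]$.

A random set $E\subseteq[n]^2$ contains each ordered pair independently with probability $p$. The structured missing entries form any set

$$S\subseteq\{(i,j):d_{ij}\le\delta\},$$

where $\delta$ is the *blind radius*. We call $S$ *maximal* if it contains all such pairs with $i\neq j$, as in [1]. We observe

$$N_{ij}=k(z_i^*,z_j^*)+Z_{ij},\qquad(i,j)\in\Omega:=\{(i,j)\in E\setminus S:i\ne j\}.$$

The noise $Z$ is arbitrary. We measure it by

$$\eta=\frac{\|\mathcal P_\Omega(Z)\|_2}{np},$$

where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero and $\|\cdot\|_2$ is the operator norm.

On $\mathbb R^n$ and $\mathbb V^n$ we use the root mean square norm $\|z\|^2=\frac1n\sum_i|z_i|^2$ and its inner product. A *copy* of $z^*$ is its image under a trivial motion. Our goal is to minimize

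$$\operatorname{err}(z)=\min\{\|z-z^\circ\|:z^\circ\text{ is a copy of }z^*\}.$$

The smallest fraction of the ring visible from one point, and the associated sampling rate, are

$$q=\inf_{x\in\mathcal R_a}\mu_a\{y:|x-y|>\delta\},\qquad p^*=\frac{s\log n}{2qn}.$$

For example, $q=1-\frac2\pi\arcsin(\delta/2)$ on a perfect circle. Every point of $\mathcal R_a$ is at distance at least $2$ from some point of the outer circle. Hence $\delta\le2-\gamma$ implies $q\ge q_0:=c\gamma^2$.

## IV. Coarse Calibration

Put $R=4+4B$, and let $K$ be the closed ball of radius $R$ about the origin of $\mathbb V$. Note that $|z_i^*|\le R/2$. The first stage approximately minimizes

$$F(z)=\frac1{n^2p}\sum_{(i,j)\in\Omega}\big(k(z_i,z_j)-N_{ij}\big)^2 .$$

Its parameters are a finite set $\Gamma_0\subset K$ and integers $m,L,M$, all independent of $n$.

**Algorithm 1 (coarse calibration).**

1. Form $A=\mathbf 1_\Omega/(np)$ and $W=\mathcal P_\Omega(N)/(np)$, where $\mathbf 1_\Omega$ is the indicator matrix of $\Omega$. Compute the $m$ leading left and right singular vectors of each, scaled to root mean square one.
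2. In these $4m$ vectors, replace entries of modulus above $L$ by zero and round the others to multiples of $1/L$. The *type* of sensor $i$ is the list of its $4m$ entries.
3. Sort the sensors by type, and cut the list into $M$ consecutive blocks of size at most $\lceil n/M\rceil$.
4. Return a minimizer of $F$ among the $z\in\Gamma_0^n$ that are constant on each block.

The last step compares a bounded number of candidates.

## V. Position and Delay Reconstruction

A small mean square error still allows a few sensors to be far from their true states, where gradient descent may trap them. We therefore relocalize every sensor on a grid before each gradient step. The cost of giving sensor $i$ the state $\zeta$ is

$$F_i(\zeta;z)=\frac1{np}\Big[\sum_{j:(i,j)\in\Omega}\big(k(\zeta,z_j)-N_{ij}\big)^2+\sum_{j:(j,i)\in\Omega}\big(k(z_j,\zeta)-N_{ji}\big)^2\Big].$$

The function $k$ is not smooth at $x=x'$. Choose a smooth radial function $\chi:\mathbb R^2\to[0,1]$ that equals $0$ for $|x|\le\rho/2$ and $1$ for $|x|\ge\rho$. With gradients taken in $\mathbb V$, define

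$$G_i(z)=\frac1{np}\sum_{(j,l)\in\Omega}\chi(x_j-x_l)\big(k(z_j,z_l)-N_{jl}\big)\nabla_{z_i}k(z_j,z_l).$$

To *center* a configuration is to apply the trivial motion with $Q=I$ that makes $\sum x_i=0$ and $\sum\alpha_i=\sum\beta_i$. To *normalize* it is to center it and then project each state onto $K$. The second stage has constant parameters $\rho,\tau,\lambda>0$ and a finite set $\Gamma\subset K$.

**Algorithm 2 (calibration).** Start from the output of Algorithm 1 and repeat the following steps $T$ times.

1. Normalize $z$.
2. *Repair.* For all $i$, compute $\zeta_i\in\arg\min_{\zeta\in\Gamma}F_i(\zeta;z)$. Then project each $z_i$ onto the ball of radius $\tau$ about $\zeta_i$.
3. *Descend.* Replace $z$ by $z-\lambda G(z)$.

Normalize once more and return the result $\hat z$.

The total cost is two truncated singular value decompositions of constant rank and $O((T+1)(n+|\Omega|))$ further elementary operations. The algorithm does not need to know $a$, $\delta$ or the noise level.

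## VI. Main Results

**Theorem 1.** *Fix $s\in\{1,2\}$, $\gamma\in(0,1]$, $\varepsilon\in(0,6]$ and $B\ge0$. There are positive constants $C,c,n_0$ and a choice of the algorithm's parameters, depending only on these four numbers, with the following property. Let*

$$n\ge n_0,\qquad 0\le a\le2,\qquad 0\le\delta\le2-\gamma,\qquad p\ge(1+\varepsilon)p^* .$$

*With probability at least $1-n^{-\varepsilon/2}$ over the positions and $E$, the output of Algorithm 2 satisfies*

$$\operatorname{err}(\hat z)\le C\,\frac{\|\mathcal P_\Omega(Z)\|_2}{np}+e^{-cT}\tag{2}$$

*simultaneously for all delays in $[-B,B]$, all admissible sets $S$, all noise matrices $Z$ and all $T\ge0$.*

In particular, without noise the iterates converge geometrically to the true positions and delays, up to a trivial motion.

To compare with [1], let $\widehat{\bar D}$ be the squared distance matrix of the estimated positions, and let $J=\frac1n\mathbf 1\mathbf 1^T$. The position error used there is $d(X,\hat X)=\frac1{2n}\|(I-J)(\bar D-\widehat{\bar D})(I-J)\|_F$.

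**Corollary 1.** *On the event of Theorem 1, the following hold.*

*(a) We have $d(X,\hat X)\le\frac1n\|\bar D-\widehat{\bar D}\|_F\le C(\eta+e^{-cT})$.*

*(b) Suppose that, given the states and $\Omega$, the $Z_{ij}$ are independent $\mathcal N(0,\sigma^2)$. Then $\operatorname{err}(\hat z)\le C\sigma/\sqrt{np}+e^{-cT}$ with conditional probability at least $1-n^{-3}$.*

*(c) If the delays are known, the version of the algorithm that works with squared distances satisfies*

$$\frac1n\|\bar D-\widehat{\bar D}\|_F\le C\,\frac{\|\mathcal P_\Omega(Y)\|_2}{pn}+Ce^{-cT}.$$

The proof is in Appendix E. With $\varepsilon=6$ and $T\to\infty$, part (c) is (1) with $C_1=0$, the same probability and no smallness condition. Part (b) is a further gain: the entries of $Y$ have mean $\sigma^2$, so the right side of (1) does not tend to zero at a fixed noise level.

The next theorem, proved in Appendix F, shows that the sampling rate, the blind radius and the error are all optimal.

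**Theorem 2.** *Fix $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$.*

*(a) Let $\delta\le2-\gamma$ and $p\le(1-\varepsilon)p^*$, and let $S$ be maximal. With probability tending to one, some sensor takes part in no measurement if $s=1$, and some transmit delay enters no measurement if $s=2$.*

*(b) Let $\delta\ge2+\gamma$, and let $S$ be maximal. Even for $p=1$, the sensors in a region of measure at least $\gamma^2/4$ take part in no measurement.*

*(c) Let $S=\emptyset$, let the delays be known, and let the noise be independent $\mathcal N(0,\sigma^2)$. For large $n$, every estimator has $\frac1n\|\bar D-\widehat{\bar D}\|_F\ge c\min\{1,\sigma/\sqrt{np}\}$ with probability at least $1/10$, where $c>0$ is absolute.*

For $s=1$, part (a) rules out exact recovery of the positions even when the delays are known. Thus one unknown delay per sensor changes neither the sampling threshold nor the order of the minimax error, where the worst case is taken over admissible $S$. For $s=2$, the threshold refers to recovering the positions and all the delays.

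## VII. Proof of Theorem 1

Constants may depend on $s,\gamma,\varepsilon,B$. Define

$$P=\frac{\mathbf 1_E}{np},\qquad\bar P=P+P^T,\qquad\Omega_0=\{(i,j)\in E:d_{ij}>\max(\delta,\rho)\}.$$

Then $\Omega_0\subseteq\Omega$ for every admissible $S$. Let $F^0$ and $F_i^0$ denote $F$ and $F_i$ with $Z=0$ and with $\Omega_0$ in place of $\Omega$. All the randomness is handled by the following lemma, proved in Appendix B.

**Lemma 2.** *There are constants $\rho\in(0,1]$ and $c_1>0$ such that, for large $n$, the following hold with probability at least $1-n^{-\varepsilon/2}$.*

- **A1.** *All row and column sums of $P$ are at most $20$, and $\|P-J\|_2\le\xi:=C/\sqrt{\log n}$.*
- **A2.** *The empirical measure of the positions differs from $\mu_a$ by at most $n^{-1/4}$ on every axis-parallel rectangle.*
- **A3.** *$F_i^0(\zeta;z^*)\ge c_1|\zeta-z_i^*|^2$ for all $i$ and all $\zeta\in\mathbb V$ with $|\zeta-z_i^*|\le2R$.*

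From now on we assume A1–A3 and $\xi\le1$. By A1, every nonnegative $y\in\mathbb R^n$ satisfies

$$(\bar Py)_i\le2\|y\|+y_i'\quad\text{for some }y'\ge0\text{ with }\|y'\|\le2\xi\|y\|.\tag{3}$$

For $\Delta\in\mathbb V^n$ with $\Delta_i=(f_i,g_i,h_i)$, let $|\Delta|$ be the vector with entries $|\Delta_i|$. The linearized measurement is

$$\ell_{ij}\Delta=\frac{\langle x_i^*-x_j^*,f_i-f_j\rangle}{d_{ij}}+g_i+h_j .$$

It vanishes on the space $\mathcal T\subset\mathbb V^n$ of vectors of the form $\Delta_i=(Qx_i^*+b,t,-t)$ with $Q$ skew-symmetric. The next two lemmas are proved in Appendices C and D.

**Lemma 3.** *(a) For every $e_0>0$ there is $\kappa>0$ such that, for large $n$, every $z\in K^n$ with $F^0(z)\le\kappa$ has $\operatorname{err}(z)\le e_0$.*

*(b) There is $c_2>0$ such that, for large $n$ and all $\Delta\perp\mathcal T$,*

$$\mathcal Q(\Delta):=\frac1{n^2p}\sum_{(i,j)\in\Omega_0}(\ell_{ij}\Delta)^2\ge c_2\|\Delta\|^2 .$$

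**Lemma 4.** *For every $e_0>0$ there are $\Gamma_0,m,L,M$ and $\eta_0>0$ such that, for large $n$ and $\eta\le\eta_0$, the output of Algorithm 1 has error at most $e_0$.*

We now show that one round of Algorithm 2 contracts an error $e\le e_0$. The constants $\lambda,\tau,\Gamma,e_0$ are chosen in that order below.

*Normalization.* Centering is an orthogonal projection of $\mathbb V^n$, and every centered copy of $z^*$ lies in $K^n$. Projection onto $K$ does not increase the distance to a point of $K$. So after Step 1 there is a centered copy $z^\circ\in K^n$ with

$$\Delta=z-z^\circ,\qquad\|\Delta\|\le e .$$

Property A3 and Lemma 3(b) are invariant under trivial motions. We use them at $z^\circ$, with $\ell_{ij}$ and $\mathcal T$ defined there.

*Repair.* Let $\Gamma$ be a $\theta$-net of $K$, and put

$$\nu_i=\max_{\zeta\in\Gamma}\frac1{np}\Big|\sum_{j:(i,j)\in\Omega}Z_{ij}k(\zeta,z_j)+\sum_{j:(j,i)\in\Omega}Z_{ji}k(z_j,\zeta)\Big| .$$

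For each $\zeta$, the two sums are obtained by applying $\mathcal P_\Omega(Z)$ and its transpose to bounded vectors. Hence $\|\nu\|\le C|\Gamma|^{1/2}\eta$.

Let $F_i^*(\zeta)$ be $F_i(\zeta;z^\circ)$ with $Z=0$. By A1 and A3,

$$c_1|\zeta-z_i^\circ|^2\le F_i^*(\zeta)\le C|\zeta-z_i^\circ|^2\qquad(\zeta\in K).$$

Expand the squares in $F_i(\zeta;z)$ and use that $k$ is bounded and Lipschitz on $K\times K$. Up to a term independent of $\zeta\in\Gamma$, the result differs from $F_i^*(\zeta)$ by at most $C(\bar P|\Delta|)_i+2\nu_i$. Comparing $\zeta_i$ with the grid point nearest to $z_i^\circ$, and using (3), we get

$$c_1|\zeta_i-z_i^\circ|^2\le C(\theta^2+e_0)+Cy_i'+4\nu_i,\qquad\|y'\|\le2\xi e .$$

Given $\tau$, take $\theta$ and $e_0$ so small that $C(\theta^2+e_0)\le c_1\tau^2/2$. By Chebyshev's inequality, the set $\mathcal B=\{i:|\zeta_i-z_i^\circ|>\tau\}$ satisfies

$$\sqrt{|\mathcal B|/n}\le C_\tau(\xi e+\eta).$$

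Let $z'$ be the repaired configuration. It lies in $K^n$ by convexity. For $i\notin\mathcal B$, the ball about $\zeta_i$ contains $z_i^\circ$, so $|z_i'-z_i^\circ|\le\min\{|\Delta_i|,2\tau\}$. Let $\Delta'$ equal $z'-z^\circ$ outside $\mathcal B$ and zero on $\mathcal B$. Then

$$\|\Delta'\|\le e,\qquad\max_i|\Delta_i'|\le2\tau,\qquad\|z'-z^\circ-\Delta'\|\le2RC_\tau(\xi e+\eta).\tag{4}$$

*Noise in the gradient.* Let $G^*$ be $G$ with $Z=0$. Each coordinate of $G_i(z')-G_i^*(z')$ is a fixed linear combination of sums

$$\frac1{np}\sum_j\mathcal P_\Omega(Z)_{ij}\,\phi(x_i'-x_j')$$

and their transposed versions, where $\phi(x)$ is $\chi(x)$ or a coordinate of $\chi(x)x/|x|$. Each $\phi$ is smooth, and we may cut it off smoothly outside $|x|\le2R$. Fourier inversion then gives

$$\phi(x-y)=\int\hat\phi(\omega)\,e^{\mathrm i\langle\omega,x\rangle}e^{-\mathrm i\langle\omega,y\rangle}\,d\omega,\qquad\int|\hat\phi|\le C .$$

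For each $\omega$, the noise matrix acts on a vector with entries of modulus one. Therefore

$$\|G(z')-G^*(z')\|\le C\eta .\tag{5}$$

This bound is uniform over $z'\in K^n$, so it does not matter that $z'$ depends on $Z$.

*Descent.* We have $G^*(z^\circ)=0$. The derivative $H$ of $G^*$ at $z^\circ$ is symmetric, with

$$\langle\Delta,H\Delta\rangle=\frac1{n^2p}\sum_{(i,j)\in\Omega}\chi(x_i^\circ-x_j^\circ)(\ell_{ij}\Delta)^2\ge\mathcal Q(\Delta).$$

It vanishes on $\mathcal T$, and its norm is bounded by A1. Fix $\lambda$ so that $\lambda\|H\|_2\le1$.

The summands of $G^*$ have bounded first and second derivatives on $K\times K$. By A1, $G^*$ is thus $C$-Lipschitz on $K^n$, and

$$|G_i^*(z^\circ+\Delta')-(H\Delta')_i|\le C\sum_j\bar P_{ij}\big(|\Delta_i'|^2+|\Delta_j'|^2\big).$$

By (4), the right side has norm at most $C\tau e$. Combining this with (4) and (5), the new iterate is

$$z^+=z^\circ+(I-\lambda H)\Delta'+w,\qquad\|w\|\le C_3\tau e+C_4(\xi e+\eta),$$

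where $C_3$ does not depend on $\tau$.

Split $\Delta'=\Delta^\parallel+\Delta^\perp$ along $\mathcal T$ and $\mathcal T^\perp$. The operator $I-\lambda H$ fixes $\Delta^\parallel$. By Lemma 3(b), it maps $\Delta^\perp$ to a vector of norm at most $(1-\lambda c_2)e$.

Let $\omega$ be the angular velocity of $\Delta^\parallel$. Since $x^\circ$ is centered, $|\omega|\,\|x^\circ\|\le e$. By A2, $\|x^\circ\|\ge1/2$ for large $n$. Comparison with the exact rotation through $\omega$ gives

$$\operatorname{err}(z^\circ+\Delta^\parallel)\le\tfrac12\omega^2\|x^\circ\|\le e^2 .$$

As $\operatorname{err}$ is $1$-Lipschitz, we obtain

$$\operatorname{err}(z^+)\le(1-\lambda c_2+C_3\tau+e_0+C_4\xi)\,e+C_4\eta .$$

*Conclusion.* Put $c=\lambda c_2/4$. Choose $\tau$ with $C_3\tau\le c$, then $\theta$ and $e_0\le c$ as required in the repair step, then $n_0$ with $C_4\xi\le c$. This gives

$$\operatorname{err}(z^+)\le(1-c)e+C_4\eta .$$

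Apply Lemma 4 with this $e_0$, and decrease $\eta_0$ until $C_4\eta_0\le ce_0$. If $\eta\le\eta_0$, induction shows that the error stays at most $e_0$, and that

$$\operatorname{err}(\hat z)\le(1-c)^Te_0+C_4\eta/c .$$

If $\eta>\eta_0$, then $\hat z\in K^n$ gives $\operatorname{err}(\hat z)\le2R\le2R\eta/\eta_0$. In both cases (2) holds. ∎

## VIII. Conclusion and Future Work

Long chords determine the positions and the individual delays of a ring of sensors. An efficient algorithm recovers both, with optimal error, as soon as the sampling rate exceeds the threshold at which every unknown enters a measurement.

Two questions remain. One is to make the constants explicit and find their true growth as the blind radius approaches the diameter. The other is to replace the enumeration in Algorithm 1, whose cost is a very large constant times $|\Omega|$, by a practical initialization.

## References

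[1] R. Parhizkar, A. Karbasi, S. Oh, M. Vetterli, "Calibration using matrix completion with application to ultrasound tomography," arXiv:1012.4928.

[2] R. Keshavan, A. Montanari, S. Oh, "Matrix completion from noisy entries," *J. Mach. Learn. Res.* 11, 2010.

[3] M. Taghizadeh, R. Parhizkar, P. Garner, H. Bourlard, A. Asaei, "Ad hoc microphone array calibration: Euclidean distance matrix completion algorithm and theoretical guarantees," arXiv:1409.0203.

[4] A. Tasissa, R. Lai, "Exact reconstruction of Euclidean distance geometry problem using low-rank matrix completion," arXiv:1804.04310.

[5] C. Smith, H. Cai, A. Tasissa, "Riemannian optimization for non-convex Euclidean distance geometry with global recovery guarantees," arXiv:2410.06376.

[6] Y. Li, X. Sun, "Euclidean distance matrix completion via asymmetric projected gradient descent," arXiv:2504.19530.

[7] A. Javanmard, A. Montanari, "Localization from incomplete noisy distance measurements," arXiv:1103.1417.

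[8] C. Criscitiello, A. McRae, Q. Rebjock, N. Boumal, "Sensor network localization has a benign landscape after low-dimensional relaxation," arXiv:2507.15662.

[9] L. Yan, H. Zhao, "One extra dimension suffices for the complete-graph squared-stress," arXiv:2610.06531.

[10] O. Roy, I. Jovanović, N. Durić, L. Poulo, M. Vetterli, "Robust array calibration using time delays with application to ultrasound tomography," *Proc. SPIE* 7968, 2011.

[11] W. Y. Tan, T. Steiner, N. Ruiter, "Newton's method based self calibration for a 3D ultrasound computer tomography system," *IEEE Int. Ultrasonics Symp.*, 2015.

[12] M. Pollefeys, D. Nistér, "Direct computation of sound and microphone locations from time-difference-of-arrival data," *ICASSP*, 2008.

[13] D. El Badawy, V. Larsson, M. Pollefeys, I. Dokmanić, "Localizing unsynchronized sensors with unknown sources," arXiv:2102.03565.

[14] R. Wen, E. Schoof, A. Chapman, "Clock rigidity and joint position-clock estimation in ultra-wideband sensor networks," arXiv:2106.02199.

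[15] C. Cros, C. Prieur, P.-O. Amblard, J.-F. Da Rocha, "Pseudorange rigidity and solvability of cooperative GNSS positioning," arXiv:2401.05025.

[16] A. Lew, E. Nevo, Y. Peled, O. Raz, "Sharp threshold for rigidity of random graphs," *Bull. London Math. Soc.* 55, 2023.

[17] A. Frieze, R. Kannan, "Quick approximation to matrices and applications," *Combinatorica* 19, 1999.

[18] S. Oveis Gharan, L. Trevisan, "A new regularity lemma and faster approximation algorithms for low threshold rank graphs," arXiv:1212.1831.

[19] B. Barak, P. Raghavendra, D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," arXiv:1104.4680.

[20] P. Anderson, S. Hopkins, A. Rajaraman, D. Steurer, "Faster MAX-CUT on bounded threshold rank graphs," arXiv:2511.11499.

[21] E. Bolker, B. Roth, "When is a bipartite graph a rigid framework?" *Pacific J. Math.* 90, 1980.

[22] J. Lei, A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.* 43, 2015.

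[23] A. Bandeira, R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.* 44, 2016.

## Appendix

### A. Proof of Lemma 1

We first record a fact about a single sensor. For $|v|^2+t^2=1$, $l\ge0$ and $y\ne x$, let

$$\psi(y)=t+\frac{\langle v,2(x-y)+lv\rangle}{|x+lv-y|+|x-y|}.\tag{6}$$

For $l>0$ we have $l\psi(y)=|x+lv-y|-|x-y|+lt$. The zero set of $\psi$ is then contained in a line or a hyperbola. For $l=0$ we have $\psi(y)=t+\langle v,x-y\rangle/|x-y|$, which vanishes on at most two rays. In all cases, *the zero set has area zero and meets every circle in finitely many points.*

Now choose one tuple of $\Sigma$ over each point of the outer circle. In Steps 1–3 we rescale this circle to radius one and write its points as $x(u)=(\cos2u,\sin2u)$. Then $f,g,h$ become bounded $\pi$-periodic functions of $u\in\mathbb R$.

Cover $\mathbb R$ by a locally finite chain of overlapping short open intervals. If $I$ is one of them and $I'=I+\pi/2$, the hypothesis applies to all $(u,w)\in I\times I'$, and

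$$|x(u)-x(w)|=2\sin(w-u).$$

Let $\mathsf T_d$ be the space of trigonometric polynomials of degree at most $d$. The *mixed difference* of a function $U$ on $I\times I'$ is $U(u,w)-U(u_0,w)-U(u,w_0)+U(u_0,w_0)$, for a fixed base point $(u_0,w_0)$.

*Step 1: on each $I$, there is $\varphi(u)=\sin(u-u_I)$ such that $\varphi g$ agrees with an element of $\mathsf T_2$.*

In case (a), squaring gives

$$|f(u)-f(w)|^2=2-2\cos(2w-2u)-4\sin(w-u)\big(g(u)+h(w)\big)+\big(g(u)+h(w)\big)^2.\tag{7}$$

The mixed difference of the left side is $-2\langle f(u)-f(u_0),f(w)-f(w_0)\rangle$, which has rank at most $2$. Put

$$\Psi_g(u)=\big(\cos2u,\ \sin2u,\ \cos u,\ \sin u,\ g(u)\cos u,\ g(u)\sin u,\ g(u)\big).$$

Up to functions of one variable, the right side of (7) is $\Psi_g(u)^T\Theta\,\Psi_h(w)$. The $7\times7$ matrix $\Theta$ has exactly one nonzero entry in each row and column, so it is invertible.

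Let $d_g$ and $d_h$ be the dimensions of the affine hulls of $\Psi_g(I)$ and $\Psi_h(I')$. Sylvester's rank inequality gives $d_g+d_h-7\le2$. The first four coordinates show that $d_h\ge4$, so $d_g\le5$.

Thus two independent linear combinations of the coordinates of $\Psi_g$ are constant on $I$. No nonzero combination of the first four coordinates alone is constant. Hence $\{\varphi\in\mathsf T_1:\varphi g\in\mathsf T_2\text{ on }I\}$ has dimension at least two. It contains a nonzero element without constant term, as required.

In case (b), the hypothesis reads

$$\langle x(u)-x(w),f(u)-f(w)\rangle+2\sin(w-u)\big(g(u)+h(w)\big)=0.\tag{8}$$

Let $\Lambda$ be a finite linear combination of evaluations at points of $I'$ that annihilates $1,\cos w,\cos2w,\sin2w$ and takes the value $1$ on $\sin w$. Applied in $w$, it turns the first term of (8) into an affine function of $x(u)$. It turns the second into $2g(u)\cos u$ plus an element of $\mathsf T_1$. So $g(u)\cos u\in\mathsf T_2$ on $I$.

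*Step 2: the delays are trivial.* By Step 1, $g$ agrees on $I$, except at one point at most, with a meromorphic function $\vartheta_I(u)/\sin(u-u_I)$, where $\vartheta_I\in\mathsf T_2$. Overlapping intervals give the same meromorphic function. So $g$ agrees with a single such function outside a discrete subset of $\mathbb R$.

Since $g$ is bounded, this function has no real pole. Hence $\vartheta_I$ vanishes at $u_I$ and $u_I+\pi$, and the quotient lies in $\mathsf T_1$. A $\pi$-periodic element of $\mathsf T_1$ is constant. Therefore $g=g_0$ outside a finite subset of the circle. Exchanging the two tuples in the hypothesis shows likewise that $h=h_0$. We discard the exceptional points.

Let $c_0=g_0+h_0$. In case (a), if $c_0\ne0$, the mixed difference of the right side of (7) has rank $4$, which is impossible. In case (b), choose $\Lambda$ to avoid the discarded points. Then $2c_0\cos u$ lies in the span of $1,\cos2u,\sin2u$. So $c_0=0$ in both cases.

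*Step 3: the outer circle moves trivially.* The mixed differences of (7) and (8) now give, respectively,

$$\langle f(u)-f(u_0),f(w)-f(w_0)\rangle=\langle x(u)-x(u_0),x(w)-x(w_0)\rangle,$$

$$\langle f(u)-f(u_0),x(w)-x(w_0)\rangle=-\langle x(u)-x(u_0),f(w)-f(w_0)\rangle.$$

The vectors $x(w)-x(w_0)$ span the plane. In the first identity the vectors $f(w)-f(w_0)$ do too, because the right side has rank two. In either case, two suitable values of $w$ show that $f$ is an affine function of $x$ on $I$.

Overlapping arcs share three noncollinear points, so $f=Qx+b$ at all retained points of the circle. The hypothesis at antipodal points gives $|Qx|=|x|$ in case (a) and $\langle x,Qx\rangle=0$ in case (b). So $Q$ is orthogonal or skew-symmetric, respectively.

*Step 4: all other tuples.* Return to the original scale and remove the motion just found. The retained tuples are now $(y,y,0,0)$ in case (a) and $(y,0,0,0)$ in case (b).

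Take any $(x,f,g,h)\in\Sigma$. An arc of the outer circle lies at distance more than $2-\gamma$ from $x$. For infinitely many $y$ on this arc,

$$|f-y|-|x-y|+g=0\quad\text{in case (a)},\qquad\frac{\langle x-y,f\rangle}{|x-y|}+g=0\quad\text{in case (b)}.$$

By the fact following (6), this forces $(f,g)=(x,0)$ or $(f,g)=(0,0)$, respectively. The reversed pairs give $h=0$. ∎

### B. Proof of Lemma 2

We have $np\ge\frac12\log n$. By the Chernoff bound, a given row or column of $\mathbf 1_E$ has more than $20np$ ones with probability at most $2^{-20np}\le n^{-6}$.

We next use [22, Theorem 5.2]. If a graph on $n'$ vertices has independent edges of probability at most $d/n'$, and $d\ge c_0\log n'$, then its adjacency matrix is within $C(r,c_0)\sqrt d$ of its mean in operator norm, with probability at least $1-(n')^{-r}$. Applying this to the bipartite graph of $E$ shows that A1 fails with probability $O(n^{-4})$. By the Vapnik–Chervonenkis inequality, A2 fails with probability at most $n^Ce^{-c\sqrt n}$.

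For A3, choose $\theta_1>0$ with $(1-2\theta_1)(1+\varepsilon)>1+0.9\varepsilon$. Choose $\rho\le1$ so that every disc of radius $\rho$ centered in $\mathcal R_a$ has measure at most $\theta_1q_0$. Consider the functions (6) with $0\le l\le2R$. We claim that there is $b>0$ such that

$$\mu_a\{y:|\psi(y)|\le b\}\le\theta_1q_0\quad\text{for all }a,\ x\in\mathcal R_a,\ v,\ t,\ l.\tag{9}$$

Otherwise there are counterexamples with $b\to0$ whose parameters converge. Let $a,x,\psi$ denote the limits. For each $r>0$, the offending sets eventually lie in the closed set $\{|y-x|\le r\}\cup\{|\psi|\le r\}$. By weak convergence this set has $\mu_a$-measure at least $\theta_1q_0$. Letting $r\to0$ contradicts the fact following (6), and (9) is proved.

The function (6) is uniformly continuous in $(v,t,l,x-y)$ on $\rho\le|x-y|\le4$. Hence a fixed finite set of triples $(v,t,l)$ approximates all these functions within $b/2$ on that region.

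Fix a sensor $i$ and one of these triples, and condition on $x_i^*=x$. If $s=1$, call $j$ *linked* to $i$ when $(i,j)\in E$ or $(j,i)\in E$. This has probability $p'=2p-p^2$. If $s=2$, treat outgoing and incoming links separately, each with $p'=p$.

Let $V$ count the linked $j$ with $d_{ij}>\max(\delta,\rho)$ and $|\psi(x_j^*)|>b$. It is binomial, with mean

$$\bar V\ge(1-2\theta_1)\,q\,(n-1)\,p'.$$

Since $p'$ increases with $p$ and $p^*\to0$, for large $n$ we have $\bar V\ge(1+0.9\varepsilon)\log n$. Also $\bar V\ge cnp$. For a small enough constant $u>0$, the Chernoff bound gives

$$\mathbb P(V\le u\bar V)\le e^{-\bar V(1-u+u\log u)}\le n^{-1-0.8\varepsilon}.$$

Take a union bound over the sensors, the finitely many triples and the link directions. With probability $1-O(n^{-0.8\varepsilon})$, for every $i$ and every $\psi$ there are at least $cnp$ such links in $\Omega_0$ with $|\psi(x_j^*)|\ge b/2$.

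If sensor $i$ moves by $lv$ and the relevant delay changes by $lt$, each of these links has a residual of modulus at least $lb/2$. For $s=1$ this gives A3. For $s=2$, add the bounds for outgoing and incoming links. Since $\varepsilon\le6$, the total failure probability is below $n^{-\varepsilon/2}$ for large $n$. ∎

### C. Proof of Lemma 3

We argue by contradiction along a sequence of instances that satisfy A1–A3, with $n\to\infty$ and with widths converging to some $a$. By A2, the empirical measures of the positions converge to $\mu_a$.

Suppose that points $y_i$ lie in a fixed compact set and that their empirical measures converge to $\varpi$. For every continuous $U$,

$$\frac1n\sum_{i,j}P_{ij}U(y_i,y_j)\longrightarrow\iint U\,d\varpi\,d\varpi .\tag{10}$$

For products $U_1(y)U_2(y')$ this follows from $\|P-J\|_2\to0$. The Stone–Weierstrass theorem and the bound $\frac1n\sum P_{ij}\le20$ extend it to all $U$.

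We will use the weight $w(x,x')=\min\{1,(|x-x'|-2+\gamma)_+\}$. A pair in $E$ whose true positions have positive weight belongs to $\Omega_0$.

*(a)* Suppose that $F^0(z)\to0$ while $\operatorname{err}(z)>e_0$. Pass to a subsequence on which the empirical measures of $(z_i^*,z_i)$ converge to $\varpi$. Apply (10) to the squared noiseless residual multiplied by $w$. This continuous nonnegative function has integral zero, so it vanishes on $\operatorname{supp}\varpi\times\operatorname{supp}\varpi$.

The support is compact and projects onto $\mathcal R_a$. Its tuples $(x^*,x,\alpha-\alpha^*,\beta-\beta^*)$ therefore satisfy Lemma 1(a). So $\varpi$ is carried by the graph of a trivial motion. Hence $\operatorname{err}(z)\to0$, a contradiction.

*(b)* Suppose that $\Delta\perp\mathcal T$, $\|\Delta\|=1$ and $\mathcal Q(\Delta)\to0$. We first show that $\Delta$ cannot concentrate on a few sensors.

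Let $\Delta^{(i)}$ keep only the $i$th block of $\Delta$. Let $\sum^{(i)}$ denote summation over the pairs $(j,l)\in\Omega_0$ that contain $i$. Letting $\zeta\to z_i^*$ in A3 gives

$$c_1|\Delta_i|^2\le\frac1{np}\sum\nolimits^{(i)}\big(\ell_{jl}\Delta^{(i)}\big)^2 .$$

In each square, bound one factor by $2|\Delta_i|$. Bound the other by $|\ell_{jl}\Delta|+2|\Delta_{i'}|$, where $i'$ is the other endpoint. This yields

$$|\Delta_i|\le C(\bar P|\Delta|)_i+Cr_i,\qquad r_i=\frac1{np}\sum\nolimits^{(i)}|\ell_{jl}\Delta| .$$

By the Cauchy–Schwarz inequality and A1, $\|r\|^2\le80\,\mathcal Q(\Delta)\to0$. Together with (3), this gives $\|(|\Delta|-2C)_+\|\to0$.

Project each $\Delta_i$ onto the ball of radius $2C$ to obtain $\tilde\Delta$. Then $\|\tilde\Delta-\Delta\|\to0$. The form $\mathcal Q$ is bounded by A1, so $\mathcal Q(\tilde\Delta)\to0$.

Now repeat the argument of (a) for the pairs $(x_i^*,\tilde\Delta_i)$, using Lemma 1(b). It shows that the distance from $\tilde\Delta$ to $\mathcal T$ tends to zero along a subsequence. But $\Delta$ is at distance one from $\mathcal T$, a contradiction. ∎

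### D. Proof of Lemma 4

We first show that every matrix $O$ with $|O_{ij}|\le P_{ij}$ satisfies

$$\sigma_m(O)^2\le2(\xi+m^{-1/2}).\tag{11}$$

Let $U$ and $V$ hold the $m$ leading left and right singular vectors, with $U^TU=V^TV=I$. Let $u_i$ and $v_j$ be their rows, omitting zero rows. By the Cauchy–Schwarz inequality,

$$m\,\sigma_m(O)\le\sum O_{ij}\langle u_i,v_j\rangle\le\Big(\sum P_{ij}|u_i||v_j|\Big)^{1/2}\Big(\sum P_{ij}\frac{\langle u_i,v_j\rangle^2}{|u_i||v_j|}\Big)^{1/2}.$$

The first sum on the right is at most $\|P\|_2\,m\le2m$. In the second, the fraction is the inner product of $u_i\otimes u_i/|u_i|$ and $v_j\otimes v_j/|v_j|$, which have norms $|u_i|$ and $|v_j|$. Replacing $P$ by $J$ therefore changes that sum by at most $\xi m$. After the replacement it is at most

$$\frac1n\sum|\langle u_i,v_j\rangle|\le\|UV^T\|_F=\sqrt m .$$

This proves (11).

Let $W^*$ and $F^*$ be $W$ and $F$ with $Z=0$, and assume $\eta\le1$. Then $|A_{ij}|\le P_{ij}$, $|W_{ij}^*|\le CP_{ij}$ and $\|W-W^*\|_2=\eta$. By (11) and Weyl's inequality, the rank-$m$ truncations $A_m$ and $W_m$ of $A$ and $W$ satisfy

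$$\|A-A_m\|_2+\|W^*-W_m\|_2\le C(\xi+m^{-1/2})^{1/2}+2\eta .\tag{12}$$

For $z\in\Gamma_0^n$, let $\mathbf 1_\zeta$ be the indicator vector of $\{i:z_i=\zeta\}$. Up to a term independent of $z$,

$$F(z)=\sum_{\zeta,\zeta'\in\Gamma_0}\Big[k(\zeta,\zeta')^2\langle\mathbf 1_\zeta,A\mathbf 1_{\zeta'}\rangle-2k(\zeta,\zeta')\langle\mathbf 1_\zeta,W\mathbf 1_{\zeta'}\rangle\Big].\tag{13}$$

The same formula holds for $F^*$ with $W^*$ in place of $W$.

The rounding in Algorithm 1 changes each singular vector by at most $2/L$ in mean absolute value. So permuting the states of $z$ within types changes the inner product of $\mathbf 1_\zeta$ with each singular vector by at most $4/L$. By (12) and (13), such a permutation changes $F^*$ by at most

$$\epsilon_1=C|\Gamma_0|^2\big((\xi+m^{-1/2})^{1/2}+\eta+m/L\big).$$

Let $\Gamma_0$ be a $\theta_0$-net of $K$. Rounding $z^*$ to $\Gamma_0$ gives a configuration with $F^*\le C\theta_0^2$. Permute it within types so that equal states are consecutive. It is then constant on at most $n_1=|\Gamma_0|(2L^2+1)^{4m}$ intervals of the sorted list.

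Changing at most $n_1\lceil n/M\rceil$ states makes it constant on blocks. By A1, each change alters $F^*$ by at most $C/n$. Finally, (13) shows that $F-F^*$ varies by at most $C|\Gamma_0|^2\eta$ on $\Gamma_0^n$. For $n\ge M$, the output $z$ of Algorithm 1 thus satisfies

$$F^0(z)\le F^*(z)\le C\theta_0^2+C\epsilon_1+Cn_1/M .$$

Choose $\theta_0,m,L,M,\eta_0,n_0$ in this order so that the right side is at most the $\kappa$ of Lemma 3(a). ∎

### E. Proof of Corollary 1

*(a)* Let $z^\circ$ be the copy nearest to $\hat z$. All true and estimated distances are bounded, so

$$|\hat d_{ij}^2-d_{ij}^2|\le C\big(|\hat x_i-x_i^\circ|+|\hat x_j-x_j^\circ|\big).$$

Sum the squares and apply (2). The first inequality holds because $I-J$ is an orthogonal projection.

*(b)* Consider an $n\times n$ matrix with independent $\mathcal N(0,b_{ij}^2)$ entries. By [23, Theorem 3.1], its expected norm is at most a constant times the largest Euclidean norm of a row or column of $(b_{ij})$, plus $C\max|b_{ij}|\sqrt{\log n}$. By A1, this gives $\mathbb E\|\mathcal P_\Omega(Z)\|_2\le C\sigma\sqrt{np}$. By Gaussian concentration, the norm exceeds its mean by $\sigma\sqrt{6\log n}$ with probability at most $n^{-3}$. Since $np\ge\frac12\log n$, the claim follows from (2).

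*(c)* Subtract the delays and square the measurements to obtain $d_{ij}^2+Y_{ij}$. Run the algorithm with $\mathbb V=\mathbb R^2$ and $k(x,x')=|x-x'|^2$.

On $\Omega_0$ we have $|d^2-d_{ij}^2|\ge\rho\,|d-d_{ij}|$ for every $d\ge0$, and the linearized measurement is $2d_{ij}\ell_{ij}$. So A3 and Lemma 3, restricted to unchanged delays, imply the same statements for the new $k$.

Beyond these statements, Section VII and Appendix D use only that $k$ is invariant under trivial motions, bounded and Lipschitz on $K\times K$, and smooth away from $x=x'$. Hence (2) holds with $Y$ in place of $Z$, and we conclude as in (a). ∎

### F. Proof of Theorem 2

*(a)* The visible fraction $\mu_a\{y:|x-y|>\delta\}$ is continuous in $(a,\delta,x)$ for $x\in\mathcal R_a$, because the circle $|y-x|=\delta$ is $\mu_a$-null. By uniform continuity, it is at most $(1+\varepsilon/4)q$ on a set of measure at least $c>0$. By Hoeffding's inequality, with probability tending to one, at least $cn/2$ sensors have at most $(1+\varepsilon/2)qn$ visible partners.

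Condition on such positions. For each of these sensors, let $\mathcal I_i$ be the event that it has no measurement ($s=1$), or no outgoing measurement ($s=2$). For large $n$,

$$\mathbb P(\mathcal I_i)\ge(1-p)^{(2/s)(1+\varepsilon/2)qn}\ge n^{-1+\varepsilon/2}.$$

So the expected number of these events that occur tends to infinity. Two of them involve at most two common ordered pairs, so

$$\mathbb P(\mathcal I_i\cap\mathcal I_j)\le(1-p)^{-2}\,\mathbb P(\mathcal I_i)\,\mathbb P(\mathcal I_j).$$

Since $p\to0$, Chebyshev's inequality shows that one of them occurs with probability tending to one.

*(b)* A point with $|x|\le1-a/2+\gamma$ is within distance $2+\gamma$ of every point of the ring. These points fill the ring if $a\le\gamma$. Otherwise they have measure at least $\gamma^2/(2a)\ge\gamma^2/4$.

*(c)* Let $\phi=\frac14\min\{1,\sigma/\sqrt{np}\}$. Suppose that the event $\mathcal S=\{\frac1n\|\bar D-\widehat{\bar D}\|_F\le c\phi\}$ has probability at least $9/10$.

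Fix $i$, and obtain $X'$ from the true positions $X$ by rotating sensor $i$ through the angle $\phi$ about the origin. Then $X'$ has the same law as $X$. Given $X$, the Kullback–Leibler divergence between the two laws of $(\Omega,N)$ is at most

$$2np\cdot\frac{(2\phi)^2}{2\sigma^2}\le\frac14 .$$

By Pinsker's inequality, the two experiments can be coupled so that their data, and hence their estimates, agree with probability at least $0.64$.

Also, $|x_i^*|\ge1/2$ with probability at least $7/8$, and $\frac1n\sum_{j\ne i}x_j^*x_j^{*T}\succeq\frac14I$ with probability tending to one. When both hold,

$$\sum_j(\bar D_{ij}-\bar D_{ij}')^2=4\sum_{j\ne i}\langle x_i^*-x_i',x_j^*\rangle^2\ge n\phi^2/9 .$$

For large $n$, with probability at least $1/4$, this inequality holds, the estimates agree, and $\mathcal S$ occurs in both experiments. On that event, the squared errors in row $i$ of the two experiments add up to at least $n\phi^2/18$. The two experiments have the same law, so

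$$\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_j(\bar D_{ij}-\widehat{\bar D}_{ij})^2\Big]\ge\frac{n\phi^2}{144}.$$

Summing over $i$ gives $c\ge1/12$. Any smaller $c$ therefore yields a contradiction, which proves the claim. ∎
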